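\documentclass[peerreview,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\WEP}{\text{WEP}}

\begin{document}

\title{A Short Proof of Error Bounds for Repeat-Accumulate Codes under Linear-Programming Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldenberg and Burshtein bounded the word error probability of linear-programming decoding for repeat-accumulate codes with even repetition degrees, over memoryless, binary-input, output-symmetric channels. Their bound is an inverse polynomial in the block length when the degrees are bounded, the interleaver has logarithmic girth and the noise is low enough. We give a short, self-contained proof of a stronger bound, by reading a certificate of decoding success off a shortest-path potential. The proof applies to terminated codes with any repetition degrees of at least two, even or odd. A single exchange argument supplies interleavers of logarithmic girth for regular and irregular codes of bounded degree.
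\end{abstract}

\section{Introduction}
Linear-programming (LP) decoding was introduced by Feldman and Karger \cite{FK}, whose first application was to repeat-accumulate (RA) codes with repetition degree $2$. They showed that a decoding failure forces a short path of nonpositive cost in an auxiliary graph. If the graph has logarithmic girth and the noise is low, a union bound over these paths gives an inverse-polynomial error probability.

Goldenberg and Burshtein \cite{GB} extended this result to RA($q$) codes with even $q$. They start from Feldman's description of decoding failure by hyperpromenades \cite{Feldman}. They then extract a connected hyperpromenade, turn it into a closed walk by Euler's theorem, and average over the segments of this walk. Even and Halabi \cite{EH} later gave a simpler proof, using the local-optimality technique of \cite{ADS}. They decompose codewords into cycles, again by Euler's theorem, decompose cycles into paths, and pass from codewords to fractional LP solutions by means of graph covers. Both proofs need even degrees. For the related class of cycle codes, Apte et al.\ \cite[Appendix B.2]{Apte} recently obtained a path criterion by building a stationary random walk from a fractional solution (see also \cite{Vontobel}).

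Each of these arguments breaks a competing solution into walks in the graph of the code. We instead write down a certificate that the transmitted word is optimal. Two shortest-path inequalities, one for each direction along an error event, add up to give this certificate. No hyperpromenades, Euler tours, graph covers or averaging over segments are needed, and we use no earlier result on LP decoding.

The method has familiar ingredients. The auxiliary graph and the union bound are those of \cite{FK,GB}. The certificate is a \emph{dual witness} in the sense of \cite{FMSSW}, consisting of Lagrange multipliers for the agreeability constraints as in \cite{FKW}. Koetter and Vontobel \cite{KV} built dual witnesses for LDPC codes from min-sum messages, and shortest-path potentials are standard in network flow theory. Our contribution is the explicit choice of multipliers in \eqref{multipliers}, which makes the verification immediate.

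We recover the error bounds of \cite[Theorems 4--6]{GB}, with the branching factor $2q-1$ reduced to $3$ and with odd degrees allowed. We also shorten the construction of the interleaver. The new construction covers irregular codes, a case left open in \cite{GB}.

Section~\ref{prelim} defines the codes and the decoder, and Section~\ref{bound} proves the error bounds. Section~\ref{discussion} compares them with those of \cite{GB}, and Section~\ref{summary} is a summary. The interleaver is constructed in the appendix.

\section{Preliminaries}\label{prelim}
An RA code with repetition degrees $q_1,\dots,q_k$ has block length $n=q_1+\dots+q_k$. We assume throughout that every $q_t\geq 2$. The code is a regular RA($q$) code if all degrees equal $q$. Its \emph{interleaver} is a partition of $\{1,\dots,n\}$ into sets $X_1,\dots,X_k$ with $|X_t|=q_t$. An information word $u\in\{0,1\}^k$ is encoded by setting $x_0=0$ and
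\begin{equation*}
x_i=x_{i-1}\oplus u_t \qquad \text{for } i\in X_t .
\end{equation*}
The code is \emph{terminated}, meaning that $x_n=0$. This is automatic when all degrees are even. Otherwise we impose it as a parity constraint on $u$, at the price of one information bit.

The codeword $x$ is sent over a memoryless, binary-input, output-symmetric (MBIOS) channel. For the received symbol $\tilde y_i$, put
\begin{equation*}
\gamma_i=\ln\frac{P(\tilde y_i\mid 0)}{P(\tilde y_i\mid 1)},\qquad c_i=\gamma_i(1-2x_i).
\end{equation*}
Thus $c_i$ is the cost of getting bit $i$ wrong. By the symmetry of the channel, the $c_i$ are i.i.d., each distributed as $\gamma_i$ given $x_i=0$. For independent $z_1,\dots,z_h$ with this distribution, let
\begin{equation*}
P_h\triangleq\Pr(z_1+\dots+z_h\leq 0).
\end{equation*}

\subsection{The Linear Program}
The trellis of the accumulator has a source $s_0^0$, a sink $s_n^0$, and two nodes $s_i^0,s_i^1$ for each $0<i<n$. Segment $i$ consists of all edges $e=(s_{i-1}^a,s_i^b)$. Such an edge has input $a\oplus b$ and cost $\gamma_e=b\gamma_i$. A \emph{trellis path} is therefore a binary sequence $v=(v_0,\dots,v_n)$ with $v_0=v_n=0$, and its cost is $\gamma(v)=\sum_i\gamma_iv_i$.

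Let $I_i$ be the set of edges of segment $i$ with input $1$. The program RALP \cite{Feldman,GB} minimizes $\sum_e\gamma_ef_e$ over nonnegative unit flows $f$ from $s_0^0$ to $s_n^0$ and numbers $\xi_1,\dots,\xi_k$, subject to the \emph{agreeability} constraints
\begin{equation}\label{agree}
\sum_{e\in I_i}f_e=\xi_t \qquad \text{for all } i\in X_t,\ t=1,\dots,k .
\end{equation}
The flow along the transmitted path $x$ is feasible, with $\xi=u$. We say that the RALP decoder \emph{succeeds} if this is the unique optimum. The word error probability, WEP, is the probability that it does not succeed.

Every unit flow $f$ describes a random trellis path: start at the source, and leave each node along an edge chosen with probability proportional to its flow. By flow conservation and induction on the segment, this path uses each edge $e$ with probability $f_e$.

\section{An Error Bound for RA Codes}\label{bound}
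The \emph{auxiliary graph} $\Theta$ has the \emph{positions} $1,\dots,n$ arranged in a line. The line edge $(i,i+1)$ has length $1$ and cost $c_i$. For positions $a\neq b$, let $c[a,b]=c[b,a]$ be the total cost of the line edges between them. For each set $X_t$ there is a further vertex, its \emph{hub}, joined to every position in $X_t$ by a \emph{spoke} of length $\frac12$. The \emph{girth} of the interleaver is the least length of a cycle in $\Theta$. It is an integer, since the spokes of a cycle come in pairs. In \cite{GB} a hub and its spokes are drawn as one hyperedge of length $1$, which gives the same girth.

Fix a permutation $\rho$ of the positions which permutes each $X_t$ cyclically. Since $q_t\geq2$, it has no fixed point. A \emph{step} is a traversal of one line edge in one direction. A \emph{route} is a finite nonempty sequence of steps in which, after a step ending at $b$, the next step either
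\begin{itemize}
\item continues from $b$ in the same direction, or
\item starts from $\rho(b)$, in either direction (a \emph{jump}).
\end{itemize}
We write $|W|$ for the number of steps in a route $W$, and $c[W]$ for the sum of their costs.

\begin{theorem}\label{criterion}
Let $h\geq1$ be an integer. If every route with $h$ steps has positive cost, then the RALP decoder succeeds.\footnote{On channels such as the erasure channel, $c_i=+\infty$ can occur, and the decoder then fixes bit $i$ at its known value. In that case apply the proof with these $c_i$ replaced by a finite number so large that the hypothesis still holds. Fixing the known bits only removes competitors of $x$. The value $c_i=-\infty$ has probability zero.}
\end{theorem}

\begin{IEEEproof}
Choose $\delta>0$ so that every route with $h$ steps costs at least $h\delta$, and define
\begin{equation*}
\phi(a)=\inf\{\,c[W]-\delta|W| \;:\; W \text{ is a route starting at } a\,\}.
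\end{equation*}
This is finite, because a route splits into routes of $h$ steps, each contributing at least $0$, and fewer than $h$ remaining steps.

Let $a\neq b$. A route from $a$ may run straight to $b$, jump, and continue with any route from $\rho(b)$. Hence $\phi(a)\leq c[a,b]-\delta+\phi(\rho(b))$. Add to this the same inequality with $a$ and $b$ interchanged. In terms of
\begin{equation}\label{multipliers}
\lambda_i\triangleq\tfrac12\bigl(\phi(i)-\phi(\rho(i))\bigr)
\end{equation}
we obtain the first of the relations
\begin{equation}\label{witness}
c[a,b]>\lambda_a+\lambda_b \quad (a\neq b),\qquad\qquad \sum_{i\in X_t}\lambda_i=0 \quad (t=1,\dots,k).
\end{equation}
The second holds because $\rho$ permutes $X_t$.

For a trellis path $v$, let $D(v)$ be the set of segments in which its input differs from that of $x$. These are the segments in which $v$ leaves or rejoins $x$. If $v\neq x$, list them as $a_1<b_1<\dots<a_r<b_r$ with $r\geq1$. Then $v_i\neq x_i$ exactly when $a_j\leq i<b_j$ for some $j$, so
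\begin{equation}\label{onepath}
\gamma(v)-\gamma(x)=\sum_{j=1}^r c[a_j,b_j]>\sum_{i\in D(v)}\lambda_i .
\end{equation}
For $v=x$ both sides are zero.

Now let $f$ be a feasible flow other than the flow along $x$, and let $v$ be its random path. Then $v\neq x$ with positive probability. By \eqref{agree}, $\Pr(i\in D(v))=|\xi_t-u_t|$ for every $i\in X_t$. Taking expectations in \eqref{onepath} and using \eqref{witness},
\begin{equation*}
\sum_e\gamma_ef_e-\gamma(x)>\sum_{t=1}^k|\xi_t-u_t|\sum_{i\in X_t}\lambda_i=0 .
\end{equation*}
So the flow along $x$ is the unique optimum.
\end{IEEEproof}

Large girth serves only to make the costs along a route independent. The next theorem shows that it can be achieved.

\begin{theorem}\label{interleaver}
For any repetition degrees $2\leq q_t\leq q$ with sum $n$, there is an interleaver with girth greater than $\log_q(n/3)$, and hence at least $\lfloor\log_qn\rfloor-1$.
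\end{theorem}

The proof is given in Appendix~\ref{app}. We can now state the main bound.

\begin{theorem}\label{main}
Let $h\geq1$ be an integer. Consider a terminated RA code with all repetition degrees at least $2$, whose interleaver has girth at least $2h$. Over any MBIOS channel, the RALP decoder satisfies
\begin{equation}\label{mainbound}
\WEP\leq 2(n-1)\,3^{h-1}P_h\leq n\,3^hP_h .
\end{equation}
\end{theorem}

\begin{IEEEproof}
A route has $2(n-1)$ choices for its first step and at most three for each later step. Take a route $W$ with $h$ steps, and fill in each jump by the two spokes leading from $b$ to $\rho(b)\neq b$. The result is a walk in $\Theta$ of length at most $2h-1$ which never uses the same edge twice in succession. If it revisited a vertex, it would contain a cycle shorter than the girth. So $W$ uses $h$ distinct line edges, and $\Pr(c[W]\leq0)=P_h$. Theorem~\ref{criterion} and the union bound give \eqref{mainbound}.
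\end{IEEEproof}

To specialize the bound, we consider terminated RA codes which satisfy
\begin{equation}\label{setting}
2\leq q_t\leq q \ \text{ for all } t,\qquad n\geq q^4,\qquad \text{girth}\geq g\triangleq\lfloor\log_qn\rfloor-1 .
\end{equation}
Take $h=\lfloor g/2\rfloor$, so that $h\geq1$ and $\log_qn<2h+3$. Let $\epsilon>0$ and $K=q^{3(1+\epsilon)}$. Since $q^{2h}>n/q^3$,
\begin{equation}\label{decay}
n(3\beta)^h<Kn^{-\epsilon}\qquad\text{whenever } 0\leq3\beta\leq q^{-2(1+\epsilon)} .
\end{equation}

\begin{theorem}\label{bsc}
Let a code satisfying \eqref{setting} be used over the binary symmetric channel (BSC) with transition probability $p\leq\frac1{36}\,q^{-4(1+\epsilon)}$. Then the RALP decoder has $\WEP<Kn^{-\epsilon}$.
\end{theorem}

\begin{IEEEproof}
A sum of $h$ costs is nonpositive only if at least $h/2$ of the bits were flipped. Hence $P_h\leq2^hp^{h/2}$. Apply \eqref{mainbound}, and then \eqref{decay} with $\beta=2\sqrt p$.
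\end{IEEEproof}

\begin{theorem}\label{awgn}
Let a code satisfying \eqref{setting} be used over the additive white Gaussian noise (AWGN) channel with inputs $\pm1$ and noise variance $\sigma^2$, where $1/\sigma^2\geq4(1+\epsilon)\ln q+2\ln3$. Then the RALP decoder has
\begin{equation*}
\WEP<\frac{K\sigma}{\sqrt{\log_qn-1}}\;n^{-\epsilon}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Up to a common positive factor, the costs have distribution $\mathcal N(1,\sigma^2)$. The standard Gaussian tail estimate gives
\begin{equation*}
P_h\leq\frac{\sigma}{\sqrt{2\pi h}}\,e^{-h/(2\sigma^2)} .
\end{equation*}
Moreover $2\pi h>2h+2>\log_qn-1$. Apply \eqref{mainbound}, and then \eqref{decay} with $\beta=e^{-1/(2\sigma^2)}$.
\end{IEEEproof}

For a general MBIOS channel, Markov's inequality gives $P_h\leq\beta^h$, where $\beta=\mathbb E\,e^{-z_1/2}$ is the Bhattacharyya parameter. Under \eqref{setting} we therefore have $\WEP<Kn^{-\epsilon}$ whenever $3\beta\leq q^{-2(1+\epsilon)}$.

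\section{Discussion and Numerical Results}\label{discussion}
The general bound of \cite[Theorem 6]{GB} concerns regular codes with even $q$, of length $n=q^{4l+1}$ for an integer $l$, with an interleaver of girth at least $\log_qn-1$. It reads
\begin{equation*}
\WEP<n(2q-1)^hP_h,\qquad h=\tfrac12(\log_qn-1).
\end{equation*}
Theorem~\ref{main} applies to every such interleaver with the same $h$, and $2(n-1)3^{h-1}<n(2q-1)^h$. It thus implies this bound (in the degenerate case $P_h=0$, both sides are zero). The bound for irregular codes in \cite[Section IV]{GB} follows in the same way.

Theorems~\ref{bsc} and~\ref{awgn} likewise imply Theorems 4 and 5 of \cite{GB}. The hypotheses there have $(4q-2)^2$ in place of $36$ and $\ln(2q-1)$ in place of $\ln3$, and the BSC bound there has an extra factor $\log_qn$. Table~\ref{table} compares the BSC thresholds obtained as $\epsilon\to0$.

\begin{table}[h]
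\centering
\begin{tabular}{|c|c|c|}
\hline
$q$ & Threshold in \cite{GB} & Threshold from Theorem~\ref{bsc}\\ \hline
$3$ & --- & $3.4\cdot10^{-4}$\\
$4$ & $2.0\cdot10^{-5}$ & $1.1\cdot10^{-4}$\\
$5$ & --- & $4.4\cdot10^{-5}$\\
$6$ & $1.6\cdot10^{-6}$ & $2.1\cdot10^{-5}$\\
$8$ & $2.7\cdot10^{-7}$ & $6.8\cdot10^{-6}$\\ \hline
\end{tabular}
\caption{Transition probabilities (rounded) below which the bounds tend to zero.}
\label{table}
\end{table}

Our thresholds still decrease with $q$, but only because the guaranteed girth does. For even degrees, a different interleaver avoids this loss. Apply Theorem~\ref{interleaver} with all degrees equal to $2$, and merge the resulting pairs into sets of the required sizes. Merging only adds constraints to RALP, and the transmitted word satisfies them. So decoding succeeds whenever it succeeds for the underlying RA($2$) code. With this interleaver, every even degree sequence inherits the threshold $1/576$ which Theorem~\ref{bsc} gives for $q=2$, the case treated in \cite{FK}. We do not claim that any of these thresholds is tight.

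\section{Summary}\label{summary}
We have reproved and strengthened the error bounds of Goldenberg and Burshtein. The analysis of the linear program reduces to the two relations \eqref{witness}, which follow directly from a shortest-path potential. They use only a permutation of each repetition set, so the parity and the regularity of the degrees play no role.

\appendices
\section{Proof of Theorem \ref{interleaver}}\label{app}
We use an exchange argument in the tradition of Erd\H{o}s and Sachs \cite{ES}, as does \cite{GB}. The construction in \cite{GB} adds one hyperedge at a time and may rewire $q$ others to make room for it. Here we start from a complete interleaver and exchange two positions.

\begin{IEEEproof}
Among the interleavers with the given degrees, choose one with the largest girth $\ell$ and, subject to this, with the fewest cycles of length $\ell$. The girth is finite, since two spokes of one hub close a cycle with the line. Suppose that $n\geq3q^\ell$.

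A shortest cycle of $\Theta$ contains a spoke, say from the position $a$ to the hub $s$. Let $d$ denote distance in $\Theta$. A shortest path between two positions consists of moves of length $1$, each along a line edge or through a hub. There are at most $q+1$ choices for the first move and at most $q$ for each later one. The number of positions within distance $\ell$ of $a$ is thus at most
\begin{equation*}
1+(q+1)\frac{q^\ell-1}{q-1}<3q^\ell\leq n .
\end{equation*}
Hence some position $b$ has $d(a,b)>\ell$. Its hub $t$ differs from $s$, since $d(a,b)>1$. Replace the spokes $as$ and $bt$ by $at$ and $bs$. This gives the graph $\Theta'$ of an interleaver with the same degrees.

We claim that every cycle $Z$ of $\Theta'$ through a new spoke is longer than $\ell$. By symmetry, assume that $Z$ contains $at$. Follow $Z$ from $a$, leaving by its other edge, until it first meets one of $b,s,t$. The path $Y$ so traced lies in both $\Theta$ and $\Theta'$. Denote its length by $y$.
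\begin{itemize}
\item If $Y$ ends at $b$ or $t$, then $Z$ has length at least $y+\frac12\geq d(a,b)>\ell$.
\item If $Y$ ends at $s$, then $Y$ and the removed spoke $as$ form a cycle of $\Theta$, so $y+\frac12\geq\ell$. Besides $Y$ and $at$, the cycle $Z$ contains a path from $s$ to $t$. So it is longer than $\ell$.
\end{itemize}
Consequently, every cycle of $\Theta'$ of length at most $\ell$ is a cycle of $\Theta$ which avoids $as$. So $\Theta'$ has either larger girth, or the same girth and fewer shortest cycles. This contradicts our choice.

Therefore $\ell>\log_q(n/3)>\log_qn-2$. As $\ell$ is an integer, $\ell\geq\lfloor\log_qn\rfloor-1$.
\end{IEEEproof}

\emph{Complexity.} The proof is constructive: start from any interleaver and repeat the exchange as long as $3q^\ell\leq n$. There are $O(nq^\ell)$ cycles of length $\ell$, so $O(n^2)$ exchanges are made in total. Each can be found in time $O(n^2)$ by breadth-first searches, after subdividing the line edges. The total time is $O(n^4)$, compared with the bound $O(n^{q+2})$ for $q\geq3$ in \cite{GB}.

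\end{document}
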